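# The Price of Scoring Treatments Separately: Minimax Regret and an Arrow-Type Theorem for Sparse Treatment Contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized A-learning finds a sparse treatment rule without modelling the baseline response. We ask whether any method that analyses each arm separately can match it. The setting is a randomized trial with $n$ patients per arm, $p$ well-conditioned sub-Gaussian covariates, sub-Gaussian outcomes, an arbitrary baseline, and linear contrasts with at most $s$ nonzero coefficients. We assume $2\le s\le p$ and that $s\log^2p$ is at most a small multiple of $n$. Over all methods that score each arm from its own outcomes, the minimax regret has exact order $\min\{(p/n)^{1/2},(s/n)^{1/4}\}$, whereas penalized A-learning attains $\{s\log(np)/n\}^{1/2}$. With three treatments, the first rate is also minimax among all procedures whose pairwise recommendations ignore the third arm's outcomes and never form a cycle. Finally, suppose that one two-arm method is used for both comparisons with the control, and that cycles are tolerated with probability $\eta$. The minimax regret is then the smaller of the first rate and $\{s/(n\eta)\}^{1/2}$, up to a factor $\sqrt{\log(np)}$.

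**Keywords:** A-learning; Arrow's theorem; Minimax regret; Multiple treatments; T-learner; Variable selection

## 1 Introduction

The choice between two treatments depends only on the contrast between their mean outcomes. This contrast may involve a few covariates even when prognosis involves many. Building on A-learning [1, 2], Lu, Zhang and Zeng [3] gave a penalized quadratic loss that selects those few covariates whatever the baseline may be. Related losses and high-dimensional theory appear in [4, 5, 6].

The traditional alternative predicts a patient's outcome separately in each arm and recommends the arm with the better prediction. Such a method is called a T-learner [7]. A main argument for the literature on direct contrast estimation is that T-learners cannot exploit a simple contrast. The support for this argument is incomplete. Künzel et al. [7] bound the error of a T-learner by the errors of its two regressions and argue that nothing better should be expected. Nie and Wager [6] and Kennedy [8] give examples in which particular separate fits perform badly. The minimax bounds of [9, 10] range over all estimators, so they do not distinguish the two approaches. None of this excludes separate fits that are designed to make their errors cancel.

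A second question is raised in [3]: how should variables be selected when there are more than two treatments? The data analysis there applies the two-arm method to each pair of arms. This is attractive, since the comparison of two treatments is then unaffected by the results of a third. However, pairwise recommendations can form a cycle, and Section 3 shows that the published ones do. One would like to know whether a better two-arm method could avoid this.

We answer both questions for balanced trials with sparse linear contrasts, under the tail, conditioning and sample size conditions (C1)–(C4) below.

1. Separate fits can cancel a baseline that neither of them can estimate, but only partly. When $p\ge\sqrt{sn}$ their optimal regret is $(s/n)^{1/4}$. Up to a logarithm, this is the square root of the A-learning rate. When $p\le\sqrt{sn}$, no T-learner improves on unpenalized least squares by more than a constant factor.
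2. The same limit applies to every pairwise procedure for three treatments that never produces a cycle.
3. For pairwise procedures that use a single method against the control, we find the trade-off between regret and the probability of a cycle, up to a logarithmic factor.

The second result resembles Arrow's theorem [11], with statistical accuracy among the incompatible requirements. Fey and Clarke [12] applied Arrow's theorem to rank-based multiple comparisons. Lumley and Gillen [13] showed that, under regularity conditions, transitive two-sample tests compare one real summary of each group. Our proof of Theorem 2 uses this idea, and the new point is what such a summary costs. Quantitative Arrow theorems for voting are due to Kalai [14] and Mossel [15]. Our Lemma 3 is an analogue for sets of the bound of Fox and Sudakov [16] on tournaments with few cyclic triangles. A similar obstruction, one large difference hidden among many small ones, underlies the communication lower bound for $\ell_\infty$ distance in [17]. We know of no earlier minimax rate for T-learners with sparse contrasts, or of a trade-off between regret and cycles.

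Section 2 gives the framework, the theorems and the procedures that attain the upper bounds. Section 3 revisits the AIDS trial analysed in [3], and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Method

### 2.1 Framework

There are three treatments: the control $0$, and $1$ and $2$. Each arm has $n$ independent patients, and the arms are independent. The covariate $X\in\mathbb R^p$, which may include a constant, has the same law $P_X$ in every arm. Larger outcomes are better, and

$$E(Y\mid X,A=a)=h(X)+\beta_a^TX,\qquad \beta_0=0. \tag{2.1}$$

The baseline $h$ has no assumed form. Write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Z\|_{\psi_2}=\inf\{t>0:Ee^{Z^2/t^2}\le2\}$. For a fixed $L\ge3$ we assume:

**(C1)** $\|v^TX\|_{\psi_2}\le L\|v\|$ and $E(v^TX)^2\ge\|v\|^2/L^2$ for all $v$.

**(C2)** $\|Y\|_{\psi_2}\le L$ in every arm.

**(C3)** Each difference $\beta_a-\beta_b$ has at most $s$ nonzero entries.

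**(C4)** $2\le s\le p$ and $s\log^2p\le c_0n$, where $c_0>0$ is a sufficiently small constant depending only on $L$.

Fix any $P_X$ satisfying (C1). Let $\mathcal P$ be the class of outcome distributions satisfying (2.1), (C2) and (C3). Throughout, $c$ and $C$ are positive constants depending only on $L$.

The data of arm $a$ are $D_a=(\mathbf X_a,\mathbf Y_a,U_a)$: its design matrix, its outcome vector and a random seed. A common seed $U$ is also available. The four seeds are independent and uniform on $[0,1]$. Let $W$ consist of all three design matrices and all the seeds.

A *procedure* gives a measurable recommendation $g_{ab}(x)\in\{a,b\}$ for every unordered pair $\{a,b\}$ and every $x$. For a new patient $X$, its regret is

$$R_{ab}=E\big[\,|(\beta_a-\beta_b)^TX|\;I\{g_{ab}(X)\text{ is the worse of }a,b\}\big],\qquad R=\max_{a\ne b}R_{ab}.$$

Let $\mathrm{Cyc}$ be the probability that the three recommendations at $X$ form a cycle, so that each treatment loses one comparison. Both $R_{ab}$ and $\mathrm{Cyc}$ average over the data and the new patient. We consider three classes of procedures.

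- A **separate-arm** procedure computes real scores $u_a(\mathbf Y_a,W,x)$ and recommends the arm with the larger score. Ties go to the smaller label.
- A **pairwise** procedure computes $g_{ab}(x)$ from $(\mathbf Y_a,\mathbf Y_b,W,x)$.
- A **single-method** procedure is a pairwise procedure in which one function of $(D_0,D_a,U,x)$ chooses between the control and arm $a$, for both $a=1$ and $a=2$. The rule $g_{12}$ may be any pairwise rule.

The first class is much larger than the usual class of T-learners. Scores need not estimate mean outcomes. They may differ between arms, use all the covariates, share randomness, depend on $P_X$, and take unlimited time to compute.

### 2.2 Minimax properties

Define

$$\rho_n=\min\Big\{\sqrt{p/n},\ (s/n)^{1/4}\Big\},\qquad r_n=\sqrt{s\log(np)/n}.$$

**Theorem 1.** *Assume (C1)–(C4).*

*(i) Every separate-arm procedure has $\sup_{\mathcal P}R_{01}\ge c\rho_n$.*

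*(ii) Procedure S of Section 2.3 is a separate-arm procedure with $\sup_{\mathcal P}R\le C\rho_n$.*

*(iii) Penalized A-learning, Procedure A of Section 2.3, has $\sup_{\mathcal P}R\le Cr_n$.*

Part (iii) is a standard lasso bound, included for comparison. Parts (i) and (ii) show that, when $p\ge\sqrt{sn}$, separate scoring needs of order $s/r^4$ patients to reach regret $r$. A-learning needs of order $s\log(np)/r^2$.

**Theorem 2.** *Assume (C1)–(C4). Over all pairwise procedures with $\mathrm{Cyc}=0$ throughout $\mathcal P$,*

$$c\rho_n\le\inf\sup_{\mathcal P}R\le C\rho_n .$$

*The lower bound needs $\mathrm{Cyc}=0$ only in the null model, where $Y\sim N(0,1)$ independently of $X$ in every arm. There is a procedure, not pairwise, with $\mathrm{Cyc}=0$ and $\sup_{\mathcal P}R\le Cr_n$.*

Suppose that $r_n=o(\rho_n)$, and consider three requirements: pairwise analysis, absence of cycles, and regret of order $r_n$. Any two can be met, but not all three. The next theorem describes what is gained by tolerating some cycles.

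**Theorem 3.** *Assume (C1)–(C4) and let $0<\eta\le1$. Over all single-method procedures with $\sup_{\mathcal P}\mathrm{Cyc}\le\eta$,*

$$c\min\Big\{\rho_n,\sqrt{\frac{s}{n\eta}}\Big\}\ \le\ \inf\sup_{\mathcal P}R\ \le\ C\min\Big\{\rho_n,\sqrt{\frac{s\log(np)}{n\eta}}\Big\}.$$

In particular, a single-method procedure with worst-case regret $r<c\rho_n$ has $\sup_{\mathcal P}\mathrm{Cyc}\ge c^2s/(nr^2)$. If $r=O(r_n)$ and $r_n=o(\rho_n)$, its worst-case cycle probability is at least of order $1/\log(np)$.

**Remark.** All three lower bounds hold for every $P_X$ satisfying (C1), and their proofs use only linear baselines and Gaussian errors. The proof of Theorem 1(i) also gives more. For every small $\tau>0$ there is a prior on $\mathcal P$, with contrasts of order $\tau\rho_n$, under which every separate-arm procedure has at least $1-C\tau$ times the average regret of tossing a coin.

### 2.3 Computation and Tuning

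**Procedure S (separate fits).** In each arm compute

$$\hat\theta_a\in\arg\min_\theta\ \frac1{2n}\|\mathbf Y_a-\mathbf X_a\theta\|^2+\lambda\|\theta\|_1,$$

and use the score $\hat\theta_a^Tx$. Take $\lambda=0$ if $p\le\sqrt{sn}$, and $\lambda=(sn)^{-1/4}$ otherwise. The arms share the same penalty, so their shrinkage biases largely cancel.

**Procedure A (penalized A-learning).** For $a>b$, pool the two arms and set $A_i=1$ in arm $a$ and $A_i=0$ in arm $b$. Compute

$$\hat\beta_{ab}\in\arg\min_\beta\ \frac1{2n}\sum_{i=1}^{2n}\{Y_i-(A_i-\tfrac12)\beta^TX_i\}^2+\lambda\|\beta\|_1,\qquad\lambda=C\sqrt{\log(np)/n},$$

with $C$ large enough. Recommend $a$ if $\hat\beta_{ab}^Tx>0$, and $b$ otherwise. This is the loss of [3] with a zero working baseline and a lasso penalty.

**Procedure A($\kappa$) (perturbed A-learning).** For $a>b$, recommend $a$ if

$$q_{ab}=\hat\beta_{ab}^Tx+\kappa(U_a-U_b)>0,$$

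and $b$ otherwise. The added terms sum to zero around the three comparisons, so a large $\kappa$ makes cycles rare. The upper bound in Theorem 3 is attained either by Procedure S or by taking $\kappa$ of order $r_n/\sqrt\eta$.

## 3 Application to the AIDS study (ACTG175)

Three pairwise rules for this trial are reported in [3, Section 4]. They involve age, baseline CD4 count, and an indicator $H$ of homosexual activity.

- ZDV+ddI is preferred to ZDV+zalcitabine if $-44.92+2.52\,\text{age}-21.31H>0$.
- ZDV+ddI is preferred to ddI if $71.59+1.07\,\text{age}-0.18\,\text{CD4}-33.57H>0$.
- The estimated contrast between ZDV+zalcitabine and ddI is identically zero.

We evaluate the first two expressions for two hypothetical patients with $H=1$.

| Age | CD4 | First expression | Second expression | Implied preferences |
|---|---|---|---|---|
| 24 | 300 | −5.75 | 9.70 | ZDV+zalcitabine ≻ ZDV+ddI ≻ ddI |
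| 35 | 480 | 21.97 | −10.93 | ddI ≻ ZDV+ddI ≻ ZDV+zalcitabine |

Breaking the tie in favour of ddI gives a cycle for the first patient. Breaking it the other way gives a cycle for the second. This calculation uses only the published coefficients and is an illustration. Within our model, Theorem 2 shows that no pairwise method can exclude such cycles while keeping the worst-case benefit of variable selection.

## 4 Discussion

Under (C1)–(C4), the advantage of direct contrast estimation over separate scoring holds against the entire class of separate-arm procedures. For several treatments, the results favour a joint analysis, such as comparing every arm with a common reference. When $r_n=o(\rho_n)$, an efficient analysis without cycles must sometimes let the outcomes of one arm affect the choice between two others.

The bounds are worst-case, and they do not say that T-learners fail for simple baselines. Theorem 1(i) does not cover scores tuned with the outcomes of both arms. Theorems 2 and 3 require a recommendation for every pair, so they do not cover procedures that abstain. Two questions remain open: whether the logarithmic gap in Theorem 3 can be closed, and whether its lower bound holds when different methods are used for the two comparisons with the control.

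## Appendix

Let $\Sigma=EXX^T$, so that $L^{-2}I\preceq\Sigma\preceq L^2I$. By (C4), we may assume that $n$ and $n/s$ are large.

### Standard Facts

We use two results from [18, Proposition 5.16, Theorem 5.39 and Remark 5.40].

**(A1)** Let $0<t\le1$. An average of $n$ independent centred variables with sub-exponential norms at most $C$ exceeds $t$ in absolute value with probability at most $2e^{-cnt^2}$. This applies to centred products of two sub-Gaussian variables.

**(A2)** Let $\hat\Sigma$ be the sample second-moment matrix of $n$ copies of $X$. Fix a set $J$ of coordinates and $t\ge0$, and put $\delta=(\sqrt{|J|}+t)/\sqrt n$. Then $\|(\hat\Sigma-\Sigma)_{JJ}\|\le C\max(\delta,\delta^2)$ with probability at least $1-2e^{-ct^2}$.

They are supplemented by the usual restricted eigenvalue bound.

**(A3)** If $k\log p\le cn$, then with probability at least $1-2e^{-cn}$ we have $v^T\hat\Sigma v\ge\|v\|^2/(2L^2)$ whenever $\|v\|_1\le4\sqrt k\|v\|$.

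To verify (A3), use (A2) and a union bound to get $\|(\hat\Sigma-\Sigma)_{JJ}\|\le1/(50L^2)$ for all $|J|\le2k$. Split $v$ into pieces of $k$ coordinates in decreasing order of magnitude. The norms of the pieces sum to at most $\|v\|+\|v\|_1/\sqrt k\le5\|v\|$. Hence $|v^T(\hat\Sigma-\Sigma)v|\le\|v\|^2/(2L^2)$.

### A Prior and Three Lemmas

Put

$$s_0=\lfloor s/2\rfloor,\qquad N=\big\lfloor\min(p,\sqrt{sn})/s_0\big\rfloor,\qquad m=Ns_0 .$$

Then

$$N\ge2,\qquad m\le n,\qquad \rho_n^2/2\le m/n\le\rho_n^2,\qquad mN/n\le s/s_0\le3. \tag{A.1}$$

Split the first $m$ coordinates into $N$ blocks of size $s_0$, and let $x_{[k]}$ be the part of $x$ in block $k$. By (C1), $E\|X_{[k]}\|^2\ge s_0/L^2$ and $E\|X_{[k]}\|^4\le Cs_0^2$. The Paley–Zygmund inequality gives

$$P\{\|X_{[k]}\|^2\ge s_0/(2L^2)\}\ge c. \tag{A.2}$$

In the lower bounds, coefficient vectors are supported on the first $m$ coordinates, and $\mathbf X_a$ denotes the corresponding $m$ columns. By (A2), $E\|\mathbf X_a\|^2\le Cn$. We use the *Gaussian models*

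$$\mathbf Y_a=\mathbf X_a\theta_a+e_a,\qquad e_a\sim N(0,I_n).$$

Such a model belongs to $\mathcal P$ if every $\|\theta_a\|\le1/L$ and all differences $\theta_a-\theta_b$ are $s$-sparse.

For $\varepsilon>0$, draw $\theta\sim N(0,\varepsilon^2I_m)$. Choose a block $k$ uniformly at random, and obtain $\theta^*$ from $\theta$ by redrawing that block independently. Then $\theta^*$ has the same law as $\theta$. From here on, $x$ denotes the new patient's covariate, drawn from $P_X$.

A *chain* is a family of events totally ordered by inclusion. The first lemma uses the dyadic argument of the Rademacher–Menshov inequality.

**Lemma 1.** *On a probability space $(\Omega,\mu)$, let $V$ be a vector of independent standard normal variables, or of independent uniform signs. Let $\mathcal C$ be a chain. Let $v$ be a random vector, defined on another space, with $Evv^T\preceq I$. Then*

$$E\sup_{\Lambda\in\mathcal C}\Big(\int_\Lambda v^TV\,d\mu\Big)^2\le70 .$$

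*Proof.* Write $\chi(B)=\int_BV\,d\mu$. For a unit vector $u$ we have $\int(u^TV)^4d\mu\le3$. Hölder's inequality therefore gives $\|\chi(B)\|^2\le\sqrt3\,\mu(B)^{3/2}$.

It follows that $\chi(\Lambda)$ is a continuous function of $\mu(\Lambda)$ along the chain. By separability and monotone convergence, it suffices to treat finite chains. After enlarging $\Omega$, there is then a uniform variable $Z$ with $\Lambda=\{Z<\mu(\Lambda)\}$ almost surely for every $\Lambda\in\mathcal C$.

Let $Q_j$ be the maximum of $|v^T\chi(\{Z\in I\})|$ over the dyadic intervals $I$ of length $2^{-j}$. Bounding the maximum of the squares by their sum gives $EQ_j^2\le\sqrt3\,2^{-j/2}$. Every interval $[0,\ell)$ is a disjoint union of dyadic intervals, at most one of each length. The supremum of $|v^T\chi(\Lambda)|$ is thus at most $\sum_{j\ge0}Q_j$. By Minkowski's inequality, its second moment is at most $\sqrt3/(1-2^{-1/4})^2<70$. ∎

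The next lemma says that a real score can barely respond to a change in a random block. For a score $u(\mathbf Y_a,W,x)$, let $F_\theta$ be its distribution function given $(W,x)$ when arm $a$ has coefficient $\theta$. Put

$$\Delta(u)=\sup_t|F_\theta(t)-F_{\theta^*}(t)| .$$

**Lemma 2.** *Every score satisfies $E\Delta(u)^2\le Cn\varepsilon^2/N$.*

*Proof.* We use the Gaussian rotation of Maurey and Pisier [19]. For $0\le\phi\le\pi/2$, let $\theta(\phi)$ agree with $\theta$ outside block $k$ and equal $\theta_{[k]}\cos\phi+\theta^*_{[k]}\sin\phi$ inside it. Let $v(\phi)$ be its derivative in $\phi$.

Fix $\phi$. Given $k$, the vectors $\theta(\phi)$ and $v(\phi)$ are independent, and $\theta(\phi)\sim N(0,\varepsilon^2I_m)$ whatever $k$ is. They are therefore independent unconditionally. Also $Ev(\phi)v(\phi)^T=(\varepsilon^2/N)I_m$.

Differentiating the Gaussian density gives

$$\frac{d}{d\phi}F_{\theta(\phi)}(t)=E_e\Big[I\{u(\mathbf X_a\theta(\phi)+e,W,x)\le t\}\;e^T\mathbf X_av(\phi)\Big].$$

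Given $(\theta(\phi),W,x)$, these events form a chain in $t$. The vector $\mathbf X_av(\phi)$ has second-moment matrix at most $(\varepsilon^2\|\mathbf X_a\|^2/N)I$. By Lemma 1, the supremum over $t$ of the absolute derivative has conditional second moment at most $70\varepsilon^2\|\mathbf X_a\|^2/N$. Now average, integrate over $\phi$, and apply Minkowski's inequality. ∎

The last lemma shows that random sets which are nearly nested in pairs lie near a single chain. Define

$$D(B,B')=\min\{\mu(B\setminus B'),\mu(B'\setminus B)\}=\min\{\mu(B),\mu(B')\}-\mu(B\cap B').$$

**Lemma 3.** *Let $\mu$ be a standard Gaussian measure. Let $T,T'$ be independent, identically distributed, jointly measurable random sets with $ED(T,T')=\delta$. There is a nonrandom chain $(\Lambda_\ell)_{0\le\ell\le1}$ with $\mu(\Lambda_\ell)=\ell$ and*

$$E\mu(T\,\triangle\,\Lambda_{\mu(T)})\le6\sqrt\delta .$$

*Proof.* Put $\pi(\omega)=P(\omega\in T)$. Let $\Lambda_\ell$ be a set of measure $\ell$ on which $\pi$ is largest, breaking ties by the first coordinate so that the sets are nested. Write $\ell=\mu(T)$ and $\ell'=\mu(T')$. By independence,

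$$E\mu(T\cap\Lambda_{\ell'})=E\int_{\Lambda_{\ell'}}\pi\,d\mu\ \ge\ E\int_{T'}\pi\,d\mu=E\mu(T\cap T').$$

Hence $ED(T,\Lambda_{\ell'})\le\delta$.

Let $d=\mu(T\setminus\Lambda_\ell)=\mu(\Lambda_\ell\setminus T)$. Then $d\le\min(\ell,1-\ell)$ and $D(T,\Lambda_{\ell'})\ge d-|\ell-\ell'|$. Put $I=[\ell-d/4,\ell+d/4]\subset[0,1]$, and define $d'$ and $I'$ from $T'$ in the same way.

If $I$ meets $I'$ and $d\ge d'$, then $|\ell-\ell'|\le d/2$, so $D(T,\Lambda_{\ell'})\ge d/2\ge|I\cap I'|$. By symmetry, in all cases

$$|I\cap I'|\le D(T,\Lambda_{\ell'})+D(T',\Lambda_\ell).$$

Taking expectations and using the Cauchy–Schwarz inequality,

$$2\delta\ge E|I\cap I'|=\int_0^1P(t\in I)^2\,dt\ge(Ed/2)^2 .$$

Thus $E\mu(T\triangle\Lambda_\ell)=2Ed\le4\sqrt{2\delta}\le6\sqrt\delta$. ∎

### Proof of Theorem 1

**Part (i).** Take $\varepsilon^2=\tau^2N/n$ with $0<\tau\le1$. Put $f=(\theta^*-\theta)^Tx$ and $\mathcal G=\{\|\theta\|\le1/L,\ \|\theta^*\|\le1/L\}$.

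Given $(k,x)$, we have $f\sim N(0,2\varepsilon^2\|x_{[k]}\|^2)$, and $\varepsilon^2s_0=\tau^2m/n$. So (A.1), (A.2) and (C1) give

$$c\tau\rho_n\le E|f|\le(Ef^2)^{1/2}\le C\tau\rho_n .$$

Since $E\|\theta\|^2\le3\tau^2$, Markov's inequality gives $P(\mathcal G^c)\le C\tau^2$. By Lemma 2, $E\Delta(u)^2\le C\tau^2$ for every score. For any collection of at most six scores, the Cauchy–Schwarz inequality now yields

$$E\Big[|f|\Big\{I_{\mathcal G}-\sum_u\Delta(u)\Big\}\Big]\ge(1-C\tau)E|f|. \tag{A.3}$$

Fix $(\theta,\theta^*,W,x)$ with $f\ne0$, and start from the model in which every arm has coefficient $\theta$. Changing the coefficient of arm $a\in\{0,1\}$ to $\theta^*$ changes the probability of recommending treatment $1$ by at most $\Delta(u_a)$. This is because the two scores are conditionally independent, and, given the other score, the recommendation is determined by a half-line for $u_a$.

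The models obtained from $a=0$ and $a=1$ have opposite correct decisions at $x$. Their two error probabilities therefore sum to at least $1-\Delta(u_0)-\Delta(u_1)$. On $\mathcal G$ both models belong to $\mathcal P$. Multiplying by $|f|I_{\mathcal G}$ and applying (A.3),

$$2\sup_{\mathcal P}R_{01}\ge(1-C\tau)E|f| .$$

A small constant $\tau$ proves (i). A coin toss has regret $|f|/2$ at $x$ in each model, so the same calculation proves the Remark.

**Part (ii).** Suppose that a rule uses the sign of $\hat\beta^Tx$ when the true contrast is $\beta^Tx$. An error implies $|\beta^Tx|\le|(\hat\beta-\beta)^Tx|$. Also $E|\beta^TX|\le C$ by (C2). For any event $\mathcal A$ determined by the data, the regret is therefore at most

$$L\,E\{\|\hat\beta-\beta\|I_{\mathcal A}\}+CP(\mathcal A^c). \tag{A.4}$$

Let $\theta_a=\Sigma^{-1}E(XY\mid A=a)$. Then $\|\theta_a\|\le C$, and $\theta_a-\theta_b=\beta_a-\beta_b$ by (2.1). Let $\bar\theta_a$ minimize $\frac12(\theta-\theta_a)^T\Sigma(\theta-\theta_a)+\lambda\|\theta\|_1$. Comparison with $\theta=0$ gives $\|\bar\theta_a\|\le C$. For a subgradient $z_a$ of the $\ell_1$ norm at $\bar\theta_a$,

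$$\Sigma(\theta_a-\bar\theta_a)=\lambda z_a .$$

*Bias.* The vector $\delta=(\bar\theta_a-\bar\theta_b)-(\beta_a-\beta_b)$ satisfies $\delta^T\Sigma\delta=-\lambda\,\delta^T(z_a-z_b)$. Outside the support of $\beta_a-\beta_b$ we have $\delta_j=\bar\theta_{aj}-\bar\theta_{bj}$. Monotonicity of the subgradient then gives $\delta_j(z_{aj}-z_{bj})\ge0$. Hence $\delta^T\Sigma\delta\le2\lambda\sqrt s\|\delta\|$, and

$$\|\delta\|\le2L^2\lambda\sqrt s\le2L^2\rho_n .$$

*Estimation error.* Drop the subscript $a$. Put $v=\hat\theta-\bar\theta$ and $S=n^{-1}\mathbf X^T(\mathbf Y-\mathbf X\bar\theta)-\lambda z$. The vector $S$ has mean zero, (A1) applies to its coordinates, and $ES_j^2\le C/n$.

First let $\lambda=(sn)^{-1/4}$, and put $J=\{j:|z_j|>1/2\}$. This set contains the support of $\bar\theta$. Since $\|\lambda z\|\le C$, we have $|J|\le C\sqrt{sn}$. Optimality of $\hat\theta$, together with $z^T\bar\theta=\|\bar\theta\|_1$, gives

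$$\tfrac12v^T\hat\Sigma v\le S^Tv+\lambda(z^T\hat\theta-\|\hat\theta\|_1)\le S^Tv-\tfrac\lambda2\|v_{J^c}\|_1 .$$

On the event $\|S\|_\infty\le\lambda/4$, it follows that $\|v_{J^c}\|_1\le\|v_J\|_1$ and $\frac12v^T\hat\Sigma v\le\|S_J\|\|v\|$. By (C4), $|J|\log p\le C\sqrt{c_0}\,n$, so (A3) applies and gives $\|v\|\le4L^2\|S_J\|$. Moreover,

$$E\|S_J\|\le C\sqrt{|J|/n}\le C(s/n)^{1/4}.$$

The excluded events have probability at most $2pe^{-c\sqrt{n/s}}+2e^{-cn}$. This is at most $C(s/n)^{1/4}$, because $\log p\le\sqrt{c_0n/s}$.

If $p\le\sqrt{sn}$ and $\lambda=0$, then $\frac12v^T\hat\Sigma v\le\|S\|\|v\|$. Applying (A3) with $k=p$ gives $\|v\|\le4L^2\|S\|$, except with probability $2e^{-cn}$. Here $E\|S\|\le C\sqrt{p/n}$. In both cases, (A.4) proves (ii).

**Part (iii).** Let $\beta=\beta_a-\beta_b$, with support $J$. The negative gradient of the quadratic loss at $\beta$ is

$$S=n^{-1}\sum_{i=1}^{2n}(A_i-\tfrac12)X_i\{Y_i-(A_i-\tfrac12)\beta^TX_i\}.$$

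It has mean zero, since the baseline cancels between the arms. By (A1), $\|S\|_\infty\le\lambda/2$ except with probability $C/n$. On this event, $v=\hat\beta_{ab}-\beta$ satisfies

$$\tfrac14v^T\hat\Sigma v\le\tfrac{3\lambda}2\|v_J\|_1-\tfrac\lambda2\|v_{J^c}\|_1,$$

where $\hat\Sigma$ uses the $2n$ pooled patients. Thus $\|v\|_1\le4\sqrt s\|v\|$. By (A3), with probability at least $1-C/n$,

$$\|\hat\beta_{ab}-(\beta_a-\beta_b)\|\le Cr_n\quad\text{for all three pairs.} \tag{A.5}$$

Now apply (A.4). ∎

### Proof of Theorem 2

Procedure S is pairwise and has no cycles, which gives the upper bound. For the last assertion, rank the arms by $0$, $\hat\beta_{10}^Tx$ and $\hat\beta_{20}^Tx$, and apply (A.4) and (A.5).

For the lower bound, write $a\succ b$ when $g_{ab}(x)=a$. Given $(W,x)$, the law of the outcomes in every Gaussian model is equivalent to Lebesgue measure. So for almost every $(W,x)$, the relation $\succ$ is a linear order for almost all outcome vectors. Fix such a $(W,x)$.

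Let $\gamma=N(0,I_n)$. For distinct arms $a$ and $j$, define the score

$$u_{a|j}(y_a)=\gamma\{y_j:a\succ j\}.$$

There are six such scores. Consider a pair $\{a,b\}$ with third arm $j$. By Fubini's theorem and transitivity, for almost every $(y_a,y_b)$ with $a\succ b$,

$$u_{a|j}(y_a)-u_{b|j}(y_b)=\gamma\{y_j:a\succ j\succ b\}\ge0 .$$

Outside a null set, this has two consequences. First, if the two scores differ, the arm with the larger score is recommended. Second, if $j$ lies between $a$ and $b$, the two scores differ.

Use the prior from the proof of Theorem 1(i). Let $\pi_{ab}$ be the probability that $u_{a|j}>u_{b|j}$ when every arm has coefficient $\theta$. Some arm is always in the middle of the order, so $\sum\pi_{ab}\ge1$, where the sum runs over the six ordered pairs.

For each ordered pair $(a,b)$, consider the model in which arm $b$ alone has coefficient $\theta^*$. The probability that $g_{ab}(x)$ is wrong is at least

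$$\pi_{ab}-\Delta(u_{b|j})\ \text{ if }f>0,\qquad \pi_{ba}-\Delta(u_{b|j})\ \text{ if }f<0 .$$

In either case, the six error probabilities sum to at least $1-\sum_u\Delta(u)$. Multiplying by $|f|I_{\mathcal G}$ and using (A.3) gives $6\sup_{\mathcal P}R\ge(1-C\tau)E|f|$. For a small constant $\tau$, this is at least $c\rho_n$. ∎

### Proof of Theorem 3

**Upper bound.** Let $\kappa=Kr_n/\sqrt\eta$, where $K$ is a large constant. If $\kappa>\rho_n$, use Procedure S. It is a single-method procedure without cycles, and its regret has the required order.

Otherwise use Procedure A($\kappa$), which is also single-method. The argument for (A.4), together with (A.5), bounds its regret by $Cr_n+\kappa$. To bound the cycle probability, note that

$$\delta(x)=q_{10}+q_{21}-q_{20}=(\hat\beta_{10}+\hat\beta_{21}-\hat\beta_{20})^Tx$$

does not involve the seeds. In a cycle, $q_{10}$, $q_{21}$ and $-q_{20}$ are all nonnegative or all nonpositive. Hence $|q_{10}|\le|\delta(x)|$ and $|q_{21}|\le|\delta(x)|$.

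Condition on everything except $U_0$ and $U_2$. These two events are then independent, and each has probability at most $2|\delta(x)|/\kappa$. The true contrasts cancel in $\delta(x)$, so (A.5) gives

$$\mathrm{Cyc}\le Cr_n^2/\kappa^2+C/n .$$

The first term equals $C\eta/K^2$. Since $\kappa\le\rho_n\le1$, we have $\eta\ge K^2r_n^2\ge K^2/n$, which bounds the second term in the same way. Thus $\mathrm{Cyc}\le\eta$ for large $K$.

**Lower bound.** The proof shows that rare cycles force the decision to be insensitive to the control arm's noise in the block that matters, and that an accurate decision cannot be so insensitive.

*Step 1: the prior.* Let $K\ge1$ be a large constant and $\tau\le1$ a small one, both chosen below. Put

$$\sigma^2=\frac1{Kn},\qquad M=\min(N,1/\eta),\qquad\varepsilon=\sigma\max(1,\tau\sqrt M).$$

Give the control the coefficient $\theta_0=\theta$. Given $\theta$, let $\theta_1$ and $\theta_2$ be independent copies of $\theta^*$, with redrawn blocks $k_1$ and $k_2$. All differences are $s$-sparse.

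Let $\mathcal G$ now be the event that all three coefficient vectors have norm at most $1/L$. By (A.1), $m\varepsilon^2\le mN\sigma^2\le3/K$. Also $\mathrm{Var}\|\theta\|^2=2(m\varepsilon^2)^2/m$. For large $K$, Chebyshev's inequality gives

$$P(\mathcal G^c)\le C/(K^2m)\le1/N. \tag{A.6}$$

The cycle probability averaged over the prior is therefore at most $\eta+1/N\le2/M$.

For large $K$, the event $\mathcal H=\{\sigma\|\mathbf X_0\|\le1\}$ has probability at least $1/2$. Let $(\xi,\zeta)$ be an independent standard Gaussian vector in $\mathbb R^m\times\mathbb R^n$, with law $\mu$. On $\mathcal H$, generate the control outcomes as

$$\mathbf Y_0=\mathbf X_0(\theta+\sigma\xi)+(I-\sigma^2\mathbf X_0\mathbf X_0^T)^{1/2}\zeta. \tag{A.7}$$

Off $\mathcal H$, put $\mathbf Y_0=\mathbf X_0\theta+\zeta$. In both cases $\mathbf Y_0$ has the required distribution.

*Step 2: rare cycles imply insensitivity.* Condition on $\mathcal Z=(\theta,\mathbf X_0,U_0,U,x)$. For $a=1,2$, let $T_a$ be the set of $(\xi,\zeta)$ for which $g_{0a}(x)=0$. The same method is used in both comparisons, so $T_1$ and $T_2$ are independent and identically distributed given $\mathcal Z$.

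The recommendation $g_{12}(x)$ does not depend on $(\xi,\zeta)$. If it is $1$, every point of $T_1\setminus T_2$ gives a cycle. If it is $2$, every point of $T_2\setminus T_1$ does. Hence $ED(T_1,T_2)\le2/M$.

For each block $k$, let $\bar x_k\in\mathbb R^m$ be the unit vector supported on that block and pointing along $x_{[k]}$. If $x_{[k]}=0$, take the first coordinate vector of the block. Under $\mu$, the variables $V_k=\mathrm{sign}(\bar x_k^T\xi)$ are independent uniform signs.

Given $\mathcal Z$, let $(\Lambda_\ell)$ be the chain of Lemma 3. Then

$$\Big|\int_{T_1}V_{k_1}d\mu\Big|\le\mu(T_1\triangle\Lambda_{\mu(T_1)})+\sup_\ell\Big|\int_{\Lambda_\ell}V_{k_1}d\mu\Big| .$$

The index $k_1$ is uniform and independent of $\mathcal Z$. Apply Lemma 1 with $v$ equal to $\sqrt N$ times the $k_1$-th coordinate vector. The last term then has conditional mean at most $\sqrt{70/N}$. Lemma 3 bounds the conditional mean of the other term. Averaging over $\mathcal Z$ with Jensen's inequality,

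$$E\Big|\int_{T_1}V_{k_1}d\mu\Big|\le6\sqrt{2/M}+\sqrt{70/N}\le17/\sqrt M. \tag{A.8}$$

*Step 3: insensitivity implies errors.* Write $k=k_1$, and let

$$\mathcal E=\mathcal H\cap\{\|x_{[k]}\|^2\ge s_0/(2L^2)\}.$$

By (A.2), $P(\mathcal E)\ge c_1$, where $c_1>0$ depends only on $L$. Define

$$t=\bar x_k^T\theta/\varepsilon,\qquad t'=\bar x_k^T\theta_1/\varepsilon,\qquad w=\bar x_k^T\xi,\qquad y=\frac{\varepsilon t+\sigma w}{\sqrt{\varepsilon^2+\sigma^2}} .$$

Given $(x,k,\mathbf X_0)$, the variables $t,t',w$ are independent standard normal. The true contrast at $x$ is

$$(\theta_0-\theta_1)^Tx=\varepsilon\|x_{[k]}\|(t-t').$$

Put $G=I\{g_{01}(x)=0\}$, $G^*=I\{t>t'\}$ and $\alpha=P(\mathcal E\cap\{G\ne G^*\})$. We claim that $\alpha\ge c_2$, where $c_2>0$ depends only on $c_1$.

Let $\mathcal F$ be generated by $x$, $k$, $W$, $\theta_1$, $\mathbf Y_1$, $\zeta$, and the components of $\theta$ and $\xi$ orthogonal to $\bar x_k$. Block $k$ of $\theta_1$ was redrawn, so $(t,w)$ is independent of $\mathcal F$. By (A.7), on $\mathcal E$ the decision $G$ is determined by $y$ and $\mathcal F$.

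Suppose first that $\varepsilon=\sigma$. Given $(y,\mathcal F)$, we have $t\sim N(y/\sqrt2,1/2)$. With $\Phi$ the standard normal distribution function, it follows that

$$\alpha\ge P(\mathcal E)\,E\Phi(-|y-\sqrt2\,t'|),$$

which proves the claim in this case.

Otherwise $\varepsilon=\tau\sigma\sqrt M>\sigma$. Gaussian conditioning gives

$$\psi(y):=E(\mathrm{sign}\,w\mid y,\mathcal F)=2\Phi(\sigma y/\varepsilon)-1,\qquad E(G^*\mid y)=\Phi(\nu y),$$

where $\nu^2=\varepsilon^2/(\varepsilon^2+2\sigma^2)\ge1/3$. The function $\psi$ is odd. By concavity of $\Phi$ on $[0,\infty)$,

$$(\sigma/\varepsilon)\{2\Phi(|y|)-1\}\le|\psi(y)|\le(\sigma/\varepsilon)|y| .$$

Since $(y,G^*)$ is independent of $\mathcal E$,

$$E\{I_{\mathcal E}G^*\psi(y)\}=P(\mathcal E)\,E[\{\Phi(\nu y)-\tfrac12\}\psi(y)]\ge c_1c_3\,\sigma/\varepsilon,$$

with the absolute constant

$$c_3=E\big[\{\Phi(|y|/\sqrt3)-\tfrac12\}\{2\Phi(|y|)-1\}\big]>0 .$$

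Replacing $G^*$ by $G$ changes this expectation by at most $\sqrt\alpha\,\sigma/\varepsilon$, by the Cauchy–Schwarz inequality. Therefore

$$E(I_{\mathcal E}GV_k)=E\{I_{\mathcal E}G\psi(y)\}\ge(\sigma/\varepsilon)(c_1c_3-\sqrt\alpha).$$

The left side equals $E(I_{\mathcal E}\int_{T_1}V_k\,d\mu)$. By (A.8), it is at most $17/\sqrt M=17\tau\sigma/\varepsilon$. Choosing $\tau=c_1c_3/34$ gives $\sqrt\alpha\ge c_1c_3/2$, and the claim follows.

*Step 4: regret.* The constant $c_2$ does not depend on $K$. By (A.6), we may take $K$ large enough that $P(\mathcal G^c)\le c_2/4$. Also $P(|t-t'|<c_2/4)\le c_2/4$.

With probability at least $c_2/2$, therefore, the model belongs to $\mathcal P$, the recommendation $g_{01}(x)$ is wrong, and the absolute contrast is at least $c\varepsilon\sqrt{s_0}$. Since $\varepsilon\ge\tau\sigma\sqrt M$, (A.1) gives

$$\sup_{\mathcal P}R_{01}\ \ge\ c\,\sigma\sqrt{s_0M}\ =\ c\,\sigma\min\{\sqrt m,\sqrt{s_0/\eta}\}\ \ge\ c'\min\Big\{\rho_n,\sqrt{\frac s{n\eta}}\Big\},$$

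where $c'>0$ depends only on $L$. ∎
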